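# A density threshold for sequential attractors in cyclic unions of threshold-linear networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A cyclic union arranges $N\ge 3$ directed graphs in a ring and connects each one fully to the next. Simulations suggest that its combinatorial threshold-linear network passes activity around the ring, whatever the components are. We show that this depends on a graph invariant of the components, their *target density*, which is at least the minimum out-degree divided by the number of nodes.

Suppose that inhibition is strong, or that the parameters are any legal ones and the components are sufficiently redundant. We prove that if all components have target density at least $\rho$, where $(1-\rho)^{N-2}<\rho$, then the network has an attractor on which the components fire in exact cyclic order, at most two at a time. Every $\rho>1/2$ qualifies. For given $\rho$, the required inhibition or redundancy and the guaranteed contrast between components are independent of the number, size and wiring of the components.

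Conversely, for all legal parameters and every $\rho<1/(N-1)$, we construct redundant components of target density at least $\rho$ for which every solution divides its activity almost equally among the components, at all but an arbitrarily small fraction of times. In these regimes, the critical density that guarantees sequences of uniform contrast is therefore exactly $1/2$ for three components, and is determined up to a logarithmic factor for every $N$.

## 1. Introduction

Many neural circuits activate groups of neurons in a repeating order under constant input. Combinatorial threshold-linear networks (CTLNs) [8] offer a setting in which to ask which features of the wiring produce such sequences. Parmelee, Londono Alvarez, Curto and Morrison [9] proposed a family of ring-like architectures, the most basic of which is the cyclic union. They proved rules for the fixed points of these networks and observed in simulations that activity visits the components in cyclic order. They left a proof of this behavior open. CTLNs have since been used to build models of rhythmic pattern generation [7].

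Less is known rigorously about the dynamics. Periodic solutions exist for directed cycles [1], and all solutions converge for directed acyclic graphs and some related classes [6]. For nondegenerate CTLNs, the fixed point supports of a cyclic union are the unions of one support from each component [4, Theorem 13]. To our knowledge, no published result decides whether a cyclic union of general components has a sequential attractor. In this paper we give a sufficient condition that allows components of any size, and we show that a condition of this kind is necessary.

### Mathematical setup

Let $G$ be a simple directed graph on $n$ nodes. Its CTLN is the system on $\mathbb R^n_{\ge0}$ given by

$$\dot x_v=-x_v+[y_v]_+,\qquad y_v=\theta+\sum_u W_{vu}x_u,\qquad 
W_{vu}=\begin{cases}0&u=v,\\ -1+\varepsilon&u\to v,\\ -1-\delta&\text{otherwise.}\end{cases}$$

The parameters are always assumed *legal*: $\theta,\delta>0$ and $0<\varepsilon<\delta/(1+\delta)$. We call $y_v$ the *input* to neuron $v$.

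The graph $G$ is a *cyclic union* of components $\tau_1,\dots,\tau_N$, with $N\ge3$, if these sets partition the nodes, every node of $\tau_i$ sends an edge to every node of $\tau_{i+1}$, and no other edges join different components. Component indices are taken modulo $N$. Edges inside a component are unrestricted. We write

$$S_i=\sum_{v\in\tau_i}x_v,\qquad S=\sum_i S_i,\qquad \Delta=\frac{\max_iS_i-\min_iS_i}{S},$$

and call $\Delta$ the *imbalance*.

### Sequential attractors

**Definition 1.1 (sequential attractor).** Let $g>1$. A solution is *sequential with contrast $g$* if there are times $t_0<t_1<\cdots\to\infty$ such that, for every $i\ge1$:

1. throughout $[t_{i-1},t_i]$, all neurons outside $\tau_{i-1}\cup\tau_i$ have negative input, and $S_{i-1}\ge gS_{i-2}$;
2. at time $t_i$, we have $S_i\ge gS_{i-1}\ge\cdots\ge g^{N-1}S_{i-N+1}$.

Let $\phi_t$ denote the flow. A *sequential attractor with contrast $g$* is a nonempty set $\mathcal A=\bigcap_{t\ge0}\phi_t(\Omega)$, where $\Omega$ is a compact, forward-invariant neighborhood of $\mathcal A$ in $\mathbb R^n_{\ge0}$ and every solution in $\Omega$ is sequential with contrast $g$.

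Such a set is asymptotically stable. At time $t_i$, the component $\tau_i$ is the most active one, and it is the only one that can be above threshold. A sequential solution also satisfies

$$\Delta(t)\ge (1-1/g)/N\qquad\text{for all }t\ge t_0.\tag{1}$$

### Dense components produce sequences

A *target* of a graph is a node that receives an edge from every other node. The following invariant measures how close a graph is to having one.

**Definition 1.2 (target density).** The *target density* of a graph $H$ is

$$\rho(H)=\max_\pi\ \min_u\ \Big(\pi_u+\sum_{v:\,u\to v}\pi_v\Big),$$

where $\pi$ ranges over probability vectors on the nodes of $H$.

Thus $\rho(H)=1$ exactly when $H$ has a target. If $H$ has $m$ nodes and minimum out-degree $d$, the uniform vector gives $\rho(H)\ge(d+1)/m$. The number $1/\rho(H)$ is the fractional domination number of the reversed graph.

**Definition 1.3 (redundancy).** A graph is *$k$-redundant* if for every node $v$ there is a set $Q$ of at least $k$ nodes such that $v$, and each in-neighbor of $v$, sends edges to at least $(1-1/k)|Q|$ nodes of $Q$.

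Any graph becomes $k$-redundant when its nodes are replaced by cliques of size at least $k$, and its edges by all the corresponding edges between cliques.

**Theorem 1.4 (sequential attractors of cyclic unions).** *Let $0<\rho<1$. There are constants $g(\rho)>1$, $\delta_0(\rho)$ and $k_0(\rho,\varepsilon,\delta)$ with the following property. Let $G$ be a cyclic union of $N$ components, each of target density at least $\rho$, where*

$$(1-\rho)^{N-2}<\rho.\tag{2}$$

*Assume that either*

*(i) $\delta\ge\delta_0$, or*

*(ii) every component is $k_0$-redundant.*

*Then the CTLN of $G$ has a sequential attractor with contrast $g$. Its basin contains every state obtained by spreading a total activity of at least $2\theta/(1-\varepsilon)$ evenly over one component.*

If $\rho>1/2$, then (2) holds for all $N\ge3$. The components may differ in size and wiring, and nothing is assumed about their fixed points or their internal dynamics.

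### Sparse components can suppress sequences

Let $C_N^0$ be a single node, and let $C_N^{D+1}$ be the cyclic union of $N$ copies of $C_N^D$. We call these graphs *iterated cycles*.

**Theorem 1.5 (three components).** *For $D\geq1$, the graph $C_3^D$ is $D$-redundant and has target density greater than $1/2$. For all legal parameters, every solution of the CTLN of the cyclic union of three copies of $C_3^D$ satisfies*

$$\limsup_{t\to\infty}\Delta(t)\le K/D,$$

*where $K$ depends only on $\varepsilon$ and $\delta$.*

**Theorem 1.6 (any number of components).** *Fix legal parameters, $N\ge3$, $\rho<1/(N-1)$, $k\ge1$ and $\eta>0$. There is a $k$-redundant graph $H$ with $\rho(H)\ge\rho$ such that every solution of the CTLN of the cyclic union of $N$ copies of $H$ satisfies*

$$\limsup_{T\to\infty}\frac1T\int_0^T\Delta(t)\,dt\le\eta .$$

Both theorems hold for all initial conditions. By (1), they give cyclic unions with no sequential attractor of any prescribed contrast $g>1$. They do not exclude oscillations whose relative size tends to zero.

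Call $\rho$ *sufficient for $N$* if Theorem 1.4, with hypothesis (2) omitted, holds for this $\rho$ and $N$ with some choice of the constants. Let $\rho_N^*$ be the infimum of the sufficient values.

**Corollary 1.7 (the threshold).** *We have $\rho_3^*=1/2$, and $1/2$ itself is not sufficient for $N=3$. For all $N\ge3$,*

$$\frac1{N-1}\le\rho_N^*\le\min\Big\{\frac12,\ \frac{\log N}{N-2}\Big\}.$$

### Relation to best-response dynamics

Under (i) or (ii), only neurons receiving nearly the largest input can fire. The network then resembles the best-response dynamics of a game, and several of our ideas come from that subject. The geometric growth in Section 3 is modeled on Shapley's cycle for fictitious play [10] and on the Shapley polygons of Gaunersdorfer and Hofbauer [5]; see [2] for a recent treatment. Using the largest payoff as a Lyapunov function, as in Lemma 4.3, is also standard there [5]. Those results concern a fixed game. Here the estimates must hold for the threshold-linear equations, uniformly over all components.

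Bounds on total activity and dynamic versions of graphical domination appear in [6]. We prove the forms that we need. Iterated cycles are known as extremal examples for the Caccetta–Häggkvist conjecture [3].

### Roadmap

Section 2 collects general estimates. Section 3 constructs a trapping region and proves Theorem 1.4. Section 4 proves Theorems 1.5 and 1.6 and Corollary 1.7, with one technical lemma deferred to the Appendix. Section 5 gives examples.

## 2. Activity bounds and payoffs

### 2.1. Preliminaries

Rescaling $x$, we take $\theta=1$. Set

$$\alpha=1-\varepsilon,\qquad\beta=1+\delta,\qquad c=\beta-\alpha,\qquad r_v=[y_v]_+,\qquad R=\sum_v r_v .$$

Then $\dot S=R-S$, and

$$y_v=1-\beta S+\beta x_v+c\sum_{u\to v}x_u,\tag{3}$$

$$\dot y_v=-y_v+1-\beta R+\beta r_v+c\sum_{u\to v}r_u.\tag{4}$$

Derivatives of Lipschitz functions are understood almost everywhere. At almost every time, the derivative of a maximum of finitely many such functions equals the derivative of each function attaining the maximum.

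A solution is *complete* if it is defined, nonnegative and bounded on all of $\mathbb R$. Let $\Lambda$ be the set of points on complete solutions. Since $r_v\le1$, every forward solution is bounded and $\Lambda$ is compact. It contains every $\omega$-limit set.

**Lemma 2.1 (backward principle).** *Let $f:\mathbb R\to\mathbb R$ be bounded and locally Lipschitz, and let $a>0$. If $\dot f\le-af$ wherever $f>0$, then $f\le0$.*

*Proof.* If $f(t_0)>0$, then $f(t)\ge e^{a(t_0-t)}f(t_0)$ for all $t\le t_0$, contradicting boundedness. ∎

**Lemma 2.2 (total activity).** *For any graph, the set*

$$\Gamma_0=\{x\ge0:\ 1/\beta\le S\le2/\alpha,\ R\le2/\alpha\}$$

*is forward invariant. On $\Lambda$ we have $1/\beta<S\le1/\alpha$ and $1/\beta\le R\le1/\alpha$.*

*Proof.* Summing (4) over the $\ell$ neurons with positive input gives

$$\ell(1-\beta R)+\delta R\ \le\ \dot R\ \le\ \ell(1-\alpha R)-\varepsilon R.$$

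So $R$ is nondecreasing while $R\le1/\beta$, and $\dot R\le-\varepsilon R$ while $R\ge1/\alpha$. If $S\le1/\beta$, then (3) gives $R\ge n(1-\beta S)+\beta S\ge1$, so $\dot S\ge1-1/\beta$. Together with $\dot S=R-S$, these facts prove forward invariance.

On a complete solution, Lemma 2.1 gives $R\le1/\alpha$ and then $S\le1/\alpha$. If $S\le1/\beta$ at some time, then $S$ would be negative at an earlier time. Finally, if $R(t_0)<1/\beta$, then $R\le R(t_0)$ at all earlier times. This would give $S(t_0)=\int_0^\infty e^{-s}R(t_0-s)\,ds<1/\beta$, a contradiction. ∎

### 2.2. Payoffs

Now let $G$ be a cyclic union. For $v\in\tau_i$ define

$$a_v=x_v+\sum_{u\in\tau_i,\ u\to v}x_u,\qquad U_i=\max_{v\in\tau_i}a_v,\qquad P_i=S_{i-1}+U_i .$$

We call $P_i$ the *payoff* of $\tau_i$. Equation (3) becomes

$$y_v=1-\beta S+c\,(S_{i-1}+a_v)+\alpha x_v.\tag{5}$$

**Lemma 2.3 (monotone quantities).** *If the component on $\tau_i$ has target density at least $\rho$, then $\rho S_i\le U_i\le S_i$. Along any solution, $e^tS_i$, $e^tU_i$ and $e^t(S_i-U_i)$ are nondecreasing. They are constant while no neuron of $\tau_i$ has positive input.*

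*Proof.* For an optimal $\pi$ in Definition 1.2, we have $S_i\ge U_i\ge\sum_v\pi_va_v\ge\rho S_i$. Each $e^tx_u$ has derivative $e^tr_u\ge0$. Each of $S_i$, $U_i$ and $S_i-U_i=\min_v(S_i-a_v)$ is a maximum or a minimum of sums of coordinates in $\tau_i$. ∎

A *pulse* on $\tau_i$ is the state with total activity $2/\alpha$ spread evenly over $\tau_i$. Hypotheses (i) and (ii) enter the proof of Theorem 1.4 only through the next lemma.

**Lemma 2.4 (small inputs).** *Let $h>0$. There are $\delta_0(h)$ and $k_0(h,\varepsilon,\delta)$ such that, under (i) or (ii), some compact forward-invariant set $\Gamma\subseteq\Gamma_0$ contains all pulses, contains $\Lambda$ in its interior relative to $\mathbb R^n_{\geq 0}$, and satisfies*

$$x_v+r_u<hcS\qquad\text{on }\Gamma,\text{ for all }u,v.\tag{6}$$

*Moreover, for any $k$, if all components are $k$-redundant then*

$$x_v,\ r_v\le\frac{2(1+c)}{\alpha\varepsilon k}\qquad\text{on }\Lambda .\tag{7}$$

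*Proof.* We always have $y_v\le1-\alpha(S-x_v)$. At a pulse, therefore, all $r_v$ vanish unless the pulsed component is a single neuron. In that case this neuron has $r_v=1$ and all others have $r_v=0$. So pulses lie in $\Gamma_0$ and satisfy $r_v^2\le2x_v$.

*Case (i).* Equation (4) gives $\dot y_v\le1-y_v$, so

$$\tfrac{d}{dt}(r_v^2-2x_v)\le2x_v-2r_v^2\le-(r_v^2-2x_v).$$

Hence $\Gamma=\Gamma_0\cap\{r_v^2-2x_v\le1/\beta\text{ for all }v\}$ is forward invariant and contains the pulses. By Lemmas 2.1 and 2.2, its defining inequalities are strict on $\Lambda$. On $\Gamma$ we have $r_u^2\le3S\le3\beta S^2$, so $x_v+r_u\le(1+\sqrt{3\beta})S$. Since $c>\delta$, this gives (6) for all sufficiently large $\delta$.

*Case (ii).* Suppose that all components are $k$-redundant. Given $v\in\tau_i$, choose $Q\subseteq\tau_i$ as in Definition 1.3. By (3) and (5),

$$\frac Rk\ \ge\ \frac1{|Q|}\sum_{w\in Q}y_w\ \ge\ 1-\beta S+cS_{i-1}+c\Big(1-\frac1k\Big)a_v\ \ge\ y_v-\alpha x_v-\frac{cS}k .$$

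Put $\zeta=2(1+c)/(\alpha k)$. On $\Gamma_0$ we obtain $r_v\le\alpha x_v+\zeta$, and so $\dot x_v\le-\varepsilon x_v+\zeta$. Lemma 2.1 now gives (7).

The set $\Gamma=\Gamma_0\cap\{x_v\le2\zeta/\varepsilon\text{ for all }v\}$ is forward invariant and has $\Lambda$ in its interior. It contains the pulses because $|\tau_i|\ge k$. On $\Gamma$ we have $x_v+r_u\le4\zeta/\varepsilon$, which is less than $hc/\beta\le hcS$ for large $k$. ∎

## 3. Sequential attractors above the threshold

In this section we prove Theorem 1.4. We construct regions $\Omega_1,\dots,\Omega_N$ such that only $\tau_{i-1}$ and $\tau_i$ can fire in $\Omega_i$. We then show that every solution in $\Omega_i$ passes directly into $\Omega_{i+1}$.

### 3.1. The trapping region

Let $N_0$ be the least integer $N\ge3$ satisfying (2). Choose $\lambda\in(0,1)$ and $q$ with

$$(1+\lambda)\Big(1-\frac\rho{1+\lambda}\Big)^{N_0-2}<q<\rho .\tag{8}$$

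For $\kappa\in(q,1)$ put $g=(\kappa-q)/(1-\kappa\rho)$. As $\kappa\to1$, this tends to $(1-q)/(1-\rho)>1$. We may therefore fix $\kappa$ so that

$$g>1,\qquad 2(1-\kappa)+\lambda/g<\lambda,\qquad 1-\frac{\rho-q}2<\kappa^3 .\tag{9}$$

These constants depend only on $\rho$. Apply Lemma 2.4 with $h=(1-\kappa)\rho/2$ to obtain $\delta_0$, $k_0$ and $\Gamma$.

Let $\Omega_N$ be the set of $x\in\Gamma$ satisfying

$$
\begin{aligned}
&\text{(a)}\quad P_j\le\kappa P_N &&(1\le j\le N-2),\\
&\text{(b)}\quad P_j\le P_{N-1} &&(2\le j\le N-2),\\
&\text{(c)}\quad U_1+\dots+U_j\le(1+\lambda)S_j &&(2\le j\le N-1),\\
&\text{(d)}\quad (\kappa-q)S_{j-1}\le S_j-\kappa U_j &&(2\le j\le N-1).
\end{aligned}
$$

Define $\Omega_i$ by adding $i$ to every component index in these inequalities. Each $\Omega_i$ is compact. Since $U_j\ge\rho S_j$, inequality (d) implies

$$S_j\ge gS_{j-1}.\tag{10}$$

**Lemma 3.1 (silence).** *On $\Omega_N$ we have $S_{N-1}\ge hS$, and every neuron in $\tau_1\cup\dots\cup\tau_{N-2}$ has negative input.*

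*Proof.* By (c) with $j=N-1$,

$$\rho S\le\sum_jU_j\le(1+\lambda)S_{N-1}+U_N\le2P_N .$$

Thus $(1-\kappa)P_N\ge hS$. By (a), $U_N\le S_N\le P_1\le\kappa P_N$, so $S_{N-1}=P_N-U_N\ge hS$.

Let $v\in\tau_j$ with $1\le j\le N-2$, and choose $u\in\tau_N$ with $a_u=U_N$. By (5), (a) and (6),

$$y_v\le y_u-c(P_N-P_j)+\alpha x_v\le r_u+x_v-hcS<0.\qquad∎$$

### 3.2. Passing from one component to the next

**Lemma 3.2 (holding).** *A solution starting in $\Omega_N$ remains there until the first time at which $P_1=\kappa P_N$. Up to and including that time, each of the other inequalities in (a)–(d) remains strict if it was strict initially. That time is at most a constant $T_*$ depending only on the network.*

*Proof.* Whenever the solution is in $\Omega_N$, Lemma 3.1 and continuity show that $\tau_1,\dots,\tau_{N-2}$ receive negative input for some further time. During this time, $e^tS_j$ and $e^tU_j$ are constant for $1\le j\le N-2$, and $e^tP_j$ is constant for $2\le j\le N-2$.

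Consider any of the inequalities (a)–(d) other than $P_1\le\kappa P_N$. By Lemma 2.3, its right side minus its left side, multiplied by $e^t$, is nondecreasing. For (c) and (d) with $j=N-1$, this uses the monotonicity of $e^t(S_{N-1}-U_{N-1})$. Since $\Omega_N$ is closed and $\Gamma$ is forward invariant, the first two claims follow.

If there were no bound $T_*$, compactness would give a complete solution contained in $\Omega_N$. Along it, let $Z=\max_{v\in\tau_{N-1}}r_v$. We have $R\ge1/\beta$, and $\tau_{N-2}$ is silent, so (4) gives $\dot Z\le(\delta+cn)Z$. If $Z$ ever vanished it would remain zero, and $S_{N-1}$ would tend to zero, contrary to Lemma 3.1. Hence $Z=\max_{v\in\tau_{N-1}}y_v>0$ at all times.

Fix $u\in\tau_N$ and put $f=y_u-Z$. The neuron $u$ receives edges from all of $\tau_{N-1}$. A maximizing neuron $v$ receives no edge from itself, and all its in-neighbors with positive input lie in $\tau_{N-1}$. So (4) gives

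$$\dot f\ge-f+\beta(r_u-Z)+cZ=-f+\beta r_u-\alpha Z .$$

Since $\beta r_u\ge\alpha y_u$, we get $\dot f\ge-\varepsilon f$. Lemma 2.1, applied to $-f$, shows that $f\ge0$. Since $\beta r_u\ge\beta y_u$, we also get $\dot f\ge\delta f+cZ$. As $Z>0$, the function $f$ becomes positive and then grows exponentially, a contradiction. ∎

**Lemma 3.3 (handover).** *Suppose $x\in\Omega_N$ and $P_1=\kappa P_N$. Then $x\in\Omega_1$, and (10) holds for $2\le j\le N$. Among the inequalities defining $\Omega_1$, those of types (a) and (b) are strict, and so are the last ones of types (c) and (d).*

*Proof.* Write $\Sigma_j=U_1+\dots+U_j$. For $2\le j\le N-1$, (c) gives $U_j\ge\rho S_j\ge\frac\rho{1+\lambda}\Sigma_j$, and so $\Sigma_{j-1}\le(1-\frac\rho{1+\lambda})\Sigma_j$. Using (c) once more, together with (8) and $S_{N-1}>0$, we obtain

$$U_1\le\Big(1-\frac\rho{1+\lambda}\Big)^{N-2}(1+\lambda)S_{N-1}<qS_{N-1}.$$

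The equation $P_1=\kappa P_N$ now yields

$$S_N-\kappa U_N=\kappa S_{N-1}-U_1>(\kappa-q)S_{N-1}.$$

This is the last inequality of type (d) for $\Omega_1$. It extends (10) to $j=N$. In particular, $S_{N-2}\le S_{N-1}\le S_N$ and $P_N\le2S_N$.

Next, (c) with $j=N-1$ and (9) give

$$
\begin{aligned}
U_2+\dots+U_N&\le(1+\lambda)S_{N-1}-U_1+U_N\\
&=S_N+\lambda S_{N-1}+(P_N-P_1)\\
&\le\big(1+\lambda/g+2(1-\kappa)\big)S_N<(1+\lambda)S_N .
\end{aligned}
$$

This is the last inequality of type (c) for $\Omega_1$. Each remaining inequality of type (c) or (d) follows from the next one of the same type for $\Omega_N$, after dropping $U_1\ge0$ in (c).

Finally, (d) with $j=N-1$ says that $\kappa P_{N-1}\le S_{N-1}+qS_{N-2}$. Therefore

$$\kappa P_{N-1}\le S_{N-1}+qS_N\le P_N-(\rho-q)S_N\le\Big(1-\frac{\rho-q}2\Big)P_N<\kappa^3P_N .$$

Together with (b), this gives $P_j<\kappa^2P_N=\kappa P_1$ for $2\le j\le N-1$. So (a) and (b) hold strictly for $\Omega_1$. ∎

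### 3.3. Proof of Theorem 1.4

Lemmas 3.1–3.3 hold with all indices shifted. Hence $\Omega=\bigcup_i\Omega_i$ is forward invariant, and every solution in $\Omega$ passes through the regions in cyclic order.

Label the handover times so that the passage from $\Omega_i$ to $\Omega_{i+1}$ occurs at $t_i$. Strictness of (a) after a handover gives $t_i>t_{i-1}$. By Lemmas 3.3 and 2.3,

$$e^{t_i}S_i(t_i)\ge g\,e^{t_i}S_{i-1}(t_i)\ge g\,e^{t_{i-1}}S_{i-1}(t_{i-1})>0 .$$

Since $S$ is bounded, $t_i\to\infty$. Condition 1 of Definition 1.1 follows from Lemma 3.1 and (10). Condition 2 follows from Lemma 3.3.

A pulse on $\tau_{N-1}$ satisfies (a)–(d), because $P_j=0$ for $1\le j\le N-2$ and $U_{N-1}\le S_{N-1}$. So $\Omega$ contains all pulses. If a larger total activity is spread evenly over one component, the bound $y_v\le1-\alpha(S-x_v)$ shows that it remains evenly spread there while $S$ decreases to $2/\alpha$. Such a solution therefore enters $\Omega$.

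It remains to show that the nonempty compact invariant set $\mathcal A=\bigcap_{t\ge0}\phi_t(\Omega)$ lies in the interior of $\Omega$. The time between handovers is bounded, so every point of $\mathcal A$ is reached from $\Omega$ after at least $N$ handovers. Each handover makes the last inequalities of types (c) and (d) strict, and moves previously strict ones down by one position. By Lemmas 3.2 and 3.3, the point therefore satisfies all of (a)–(d) strictly for some $\Omega_i$. It also belongs to $\Lambda$, which lies in the interior of $\Gamma$. ∎

## 4. Cyclic unions that suppress sequences

### 4.1. Iterated cycles

The nodes of $C_N^D$ can be identified with $\mathbb Z_N^D$, where $u\to v$ exactly when the first nonzero coordinate of $v-u$ equals $1$.

**Lemma 4.1 (iterated cycles).** *For $D\ge1$, the graph $C_N^D$ is $D$-redundant, and all its in-degrees and out-degrees equal $(N^D-1)/(N-1)$. The graph $C_3^D$ is a tournament: each pair of nodes is joined by exactly one edge.*

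*Proof.* The last two claims follow directly from the description of the edges. Given $v$, let $Q=\{v+e_1,\dots,v+e_D\}$, where the $e_l$ are the coordinate vectors. Then $v$ sends edges to all of $Q$. If $u\to v$, and the first nonzero coordinate of $v-u$ is in position $p$, then $u\to v+e_l$ for every $l\ne p$. ∎

### 4.2. Three components

*Proof of Theorem 1.5.* The claims about $C_3^D$ follow from Lemma 4.1. It suffices to bound $\Delta$ on complete solutions for the tournament $C_3^{D+1}$. All implied constants below depend only on $\varepsilon$ and $\delta$.

By (7), $r_v=O(1/D)$. Since $R\le1/\alpha$, the function $E=\frac12\sum_vr_v^2$ is also $O(1/D)$. In a tournament, $\sum_{u\to v}r_ur_v=\frac12R^2-E$, where the sum runs over all edges. With $b=\beta-c/2$, equation (4) therefore gives

$$\dot E=\sum_vr_v\dot y_v=R(1-bR)+(\delta-\varepsilon)E .$$

The inequality $(1-bR)^2\ge0$ is equivalent to $R(1-bR)\le1/b-R$. Hence

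$$\tfrac d{dt}(S+E)\le\frac1b+\beta E-(S+E),$$

and Lemma 2.1 yields $S\le1/b+O(1/D)$.

Now average (3) over a component $\tau_i$ of size $m$. Its internal out-degrees equal $(m-1)/2$, so

$$\frac1m\sum_{v\in\tau_i}y_v\ \ge\ 1-\beta S+cS_{i-1}+\frac c2S_i\ =\ 1-bS+\frac c2(S_{i-1}-S_{i+1}).$$

The left side is at most $\max_v r_v=O(1/D)$. Thus each of the three differences $S_{i-1}-S_{i+1}$ is bounded above by $O(1/D)$. They sum to zero, so their absolute values are $O(1/D)$. Since $S>1/\beta$, we conclude that $\Delta=O(1/D)$. ∎

### 4.3. Any number of components

For smaller densities we replace each node of an iterated cycle by a sparse subnetwork that spreads out its activity.

Fix $D\ge k$ with $(1-N^{-D})/(N-1)\ge\rho$. For $L\ge3$, let $M_L$ be the cyclic union of $L$ independent sets, called *layers*, each of size $L$. Form $H_L$ from $C_N^D$ by replacing each node with a copy of $M_L$, called a *module*, and each edge with all edges from one module to the other. By Lemma 4.1, $\rho(H_L)\ge\rho$. The graph $H_L$ is also $D$-redundant: for a neuron in module $p$, let $Q$ contain one neuron from each module $p+e_l$.

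Let $G_L$ be the cyclic union of $N$ copies of $H_L$. Its modules are indexed by the nodes $p$ of $C_N^{D+1}$. Write $X_p$ for the total activity of module $p$, and $V_p$ for the largest total activity of one of its layers. Put

$$\Pi_p=\sum_{p'\to p}X_{p'},\qquad\mu_p=\beta S-1-c\,\Pi_p .$$

If the layers of module $p$ have total activities $z_j$, then a neuron $v$ in layer $j$ has input

$$y_v=\beta x_v+cz_{j-1}-\mu_p .\tag{11}$$

All $L$ neurons in the layer following the most active one have input at least $cV_p-\mu_p$. On $\Lambda$ we have $R\le1/\alpha$, and hence

$$\mu_p\ge cV_p-\frac1{\alpha L}.\tag{12}$$

Let $\mathcal X$ be the space of $(1/\alpha)$-Lipschitz functions $f:\mathbb R\to[0,1/\alpha]$ for which $e^tf(t)$ is nondecreasing. It is compact and metrizable under locally uniform convergence. Along complete solutions, $X_p$ and $V_p$ belong to $\mathcal X$.

The first of the following two lemmas is proved in the Appendix.

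**Lemma 4.2 (dispersion).** *Fix $p$. Let $V\in\mathcal X$ be a limit of the functions $V_p$ along complete solutions for $G_L$, with $L\to\infty$. Then for every $s>0$,*

$$\limsup_{T\to\infty}\frac1T\,\big|\{t\in[-T,0]:V(t)<s\}\big|\ \ge\ \frac1\beta .$$

**Lemma 4.3 (equal sharing).** *Let $0\le\gamma\le1/(N-1)$ and $Z_1,\dots,Z_N\in\mathcal X$. Put $F_i=Z_{i-1}+\gamma Z_i$ and $F=\max_iF_i$. Suppose that $I_i=\dot Z_i+Z_i$ vanishes almost everywhere on $\{F_i<F\}$. Then $Z_1=\dots=Z_N$.*

*Proof.* Each $I_i$ is nonnegative; let $I=\sum_iI_i$. At almost every time, $\dot F+F=I_{i-1}+\gamma I_i$ for every maximizing index $i$. If all indices are maximizing, averaging gives $\dot F+F=(1+\gamma)I/N$. Otherwise, choose a maximizing $i$ such that $i-1$ is not maximizing. Then $\dot F+F=\gamma I_i\le(1+\gamma)I/N$, by the bound on $\gamma$.

In both cases $f=F-\frac1N\sum_iF_i$ satisfies $\dot f\le-f$. By Lemma 2.1, all the $F_i$ are equal. Writing $\bar Z$ for the mean of the $Z_i$, we get $Z_{i-1}-\bar Z=-\gamma(Z_i-\bar Z)$ for all $i$. Since $\gamma<1$, all $Z_i$ equal $\bar Z$. ∎

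*Proof of Theorem 1.6.* Suppose the conclusion fails for every $H_L$. Taking limits of time averages along an offending solution gives an invariant probability measure for $G_L$, supported on its set $\Lambda$, under which $\Delta$ has mean at least $\eta$.

Push this measure forward by the map sending a state to the functions $(X_p,V_p)_p$ along its complete solution. The resulting measures live on a fixed finite power of $\mathcal X$. A subsequence converges weakly to a shift-invariant probability measure $\nu$. Every point of $\operatorname{supp}\nu$ is a limit of such tuples with $L\to\infty$. Since $S\ge1/\beta$ throughout, $\Delta(0)$ is continuous on the relevant set, and its $\nu$-mean is at least $\eta$.

*Step 1: the functions $V_p$ vanish on $\operatorname{supp}\nu$.* The open set $\mathcal E=\{V_p(0)>0\}$ is forward invariant under the shift, and hence invariant up to a null set. Apply Birkhoff's ergodic theorem, in backward time, to the indicator of $\{V_p(0)<s\}$ on $\mathcal E$. With Lemma 4.2, this gives

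$$\nu(\mathcal E)/\beta\le\nu\{0<V_p(0)<s\}.$$

Letting $s\to0$ shows that $\nu(\mathcal E)=0$. The support is shift invariant, so $V_p\equiv0$ at each of its points.

*Step 2: only modules maximizing $\Pi_p$ can fire in the limit.* For a neuron $v$ in module $p$ and any other module $p'$, (11) and (12) give

$$y_v\le(\beta+c)V_p+\frac1{\alpha L}-c(\Pi_{p'}-\Pi_p).$$

Fix a point of $\operatorname{supp}\nu$. On a compact time interval where $\Pi_p<\max_{p'}\Pi_{p'}$, Step 1 shows that module $p$ is silent in the approximating solutions for large $L$. So $\dot X_p+X_p=0$ on that interval.

*Step 3: all the $X_p$ are equal at this point.* A *block of height $d$* is a set of modules whose first $D+1-d$ coordinates are prescribed. We show by induction that the $X_p$ agree within every block. This is trivial for $d=0$.

A block of height $d+1$ is a cyclic union of blocks $B_1,\dots,B_N$ of height $d$. Let $Z_i$ be the total activity of $B_i$. All modules of the larger block receive the same edges from outside it. By the inductive hypothesis and Lemma 4.1, for $p\in B_i$ the quantity $\Pi_p$ is a term common to the whole block plus $Z_{i-1}+\gamma Z_i$, where $\gamma=(1-N^{-d})/(N-1)$. Step 2 and Lemma 4.3 show that the $Z_i$ are equal. This completes the induction.

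Thus $\Delta(0)=0$ on $\operatorname{supp}\nu$, contradicting the lower bound on its mean. ∎

*Proof of Corollary 1.7.* Condition (2) holds for every $\rho>1/2$. It also holds for $\rho=\log N/(N-2)$ whenever this number is below $1$, since then $(1-\rho)^{N-2}\le1/N<\rho$. Theorem 1.4 gives the upper bounds.

Given $g>1$, take $\eta<(1-1/g)/N$ in Theorem 1.6. By (1), the resulting network has no sequential solution with contrast $g$. The legal parameters and the redundancy were arbitrary, so no $\rho<1/(N-1)$ is sufficient, even if both (i) and (ii) are assumed. Theorem 1.5 excludes $\rho=1/2$ for $N=3$ in the same way. ∎

## 5. Applications to sequential attractor prediction

**Example 5.1 (random components).** Fix $N$, and let the components be random directed graphs on $m$ nodes, with each edge present independently with probability $p$. Suppose $(1-p)^{N-2}<p$, and choose $\rho<p$ satisfying (2). With probability tending to one as $m\to\infty$, all out-degrees exceed $\rho m$. The network then has a sequential attractor for every $\delta\ge\delta_0(\rho)$. Taking $p=1/2$, we see that for each $N\ge4$, almost all cyclic unions of $N$ large components of equal size have a sequential attractor once $\delta$ exceeds an absolute constant.

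**Example 5.2 (arbitrary small components).** Every graph with at most $m$ nodes has target density at least $1/m$. For $m\geq2$, the value $\rho=1/m$ satisfies (2) when $N\ge2+m\log m$. So every cyclic union of at least that many such graphs has a sequential attractor when $\delta\ge\delta_0(1/m)$. Replacing nodes by cliques does not decrease target density. The same conclusion therefore holds at any legal parameters after each node is replaced by a sufficiently large clique.

**Example 5.3 (what fixed points do not predict).** Consider the cyclic unions of three copies and of four copies of $C_3^D$. At nondegenerate parameters, each has a unique fixed point, with full support [4, Theorem 13]. Both are thus core motifs in the sense used in [9]. Fix legal parameters and let $D\to\infty$. With four copies, Theorem 1.4(ii) with $\rho=1/2$ gives a sequential attractor whose contrast is independent of $D$. With three copies, Theorem 1.5 shows that the imbalance on every attractor tends to zero.

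## 6. Conclusion

Under strong inhibition, or with sufficiently redundant components at any legal parameters, a lower bound on target density guarantees a sequential attractor in a cyclic union. The proof requires no description of the dynamics inside the components. The ring architecture alone gives no such guarantee: sparse components can make the imbalance arbitrarily small on average, for every initial condition. For three components the dividing density is exactly $1/2$.

Several questions remain. We have not determined $\rho_N^*$ for $N\ge4$. We do not show that the attractor of Theorem 1.4 is a single limit cycle, or that it attracts almost every solution. Finally, our hypotheses do not cover small components at moderate inhibition, which is the setting of the simulations in [9]. A result there would presumably have to allow more than two components to be above threshold at once.

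## References

[1] A. Bel, R. Cobiaga, W. Reartes and H. G. Rotstein. Periodic solutions in threshold-linear networks and their entrainment. *SIAM J. Appl. Dyn. Syst.* 20 (2021).

[2] O. Biggar and C. Papadimitriou. Computing stable limit cycles of learning in games. arXiv:2602.11315 (2026).

[3] J. A. Bondy. Counting subgraphs: a new approach to the Caccetta–Häggkvist conjecture. *Discrete Math.* 165/166 (1997), 71–80.

[4] C. Curto, J. Geneson and K. Morrison. Fixed points of competitive threshold-linear networks. *Neural Comput.* 31 (2019), 94–155.

[5] A. Gaunersdorfer and J. Hofbauer. Fictitious play, Shapley polygons, and the replicator equation. *Games Econom. Behav.* 11 (1995), 279–303.

[6] C. Lienkaemper. *Combinatorial geometry of neural codes, neural data analysis, and neural networks.* PhD thesis, Pennsylvania State University, 2022. arXiv:2209.07583.

[7] J. Londono Alvarez, K. Morrison and C. Curto. Attractor-based models for sequences and pattern generation in neural circuits. *Neural Comput.* 38 (2026), 257–291.

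[8] K. Morrison, A. Degeratu, V. Itskov and C. Curto. Diversity of emergent dynamics in competitive threshold-linear networks. *SIAM J. Appl. Dyn. Syst.* 23 (2024), 855–884.

[9] C. Parmelee, J. Londono Alvarez, C. Curto and K. Morrison. Sequential attractors in combinatorial threshold-linear networks. *SIAM J. Appl. Dyn. Syst.* 21 (2022), 1597–1630.

[10] L. S. Shapley. Some topics in two-person games. In *Advances in Game Theory*, Princeton University Press, 1964, 1–28.

## Appendix: Proof of Lemma 4.2

The argument has two parts. A layer can be more active than its predecessor only if it contains a neuron with non-negligible activity. Such a neuron must have been above threshold for a definite fraction of the past, which is possible in only finitely many layers.

For a measurable set $B\subseteq\mathbb R$, call the lower limit of $|B\cap[-T,0]|/T$ as $T\to\infty$ its *past frequency*. Suppose the lemma fails for some $s$, so that the upper limit in its statement equals $1/\beta-\sigma$ with $\sigma>0$. Then $V$ is positive at some negative time. Since $e^tV$ is nondecreasing, $V(0)>0$.

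**Inequalities for finite $L$.** Let $z_j$ be the total activity of layer $j$ of module $p$, and let $w_j$ be the largest activity of a neuron in that layer. By (11),

$$\dot w_j=-w_j+[\beta w_j+cz_{j-1}-\mu_p]_+ .$$

Put $f=c(z_j-z_{j-1})-\beta w_j-1/(\alpha L)$. When $f>0$, (12) gives

$$\beta w_j+cz_{j-1}<cz_j-\frac1{\alpha L}\le\mu_p .$$

Layer $j$ is then silent, so $\dot z_j=-z_j$ and $\dot w_j=-w_j$. Since $\dot z_{j-1}\ge-z_{j-1}$, we get $\dot f\le-f$. By Lemma 2.1, $f\le0$ on complete solutions.

**Passing to the limit.** In each approximating solution, label the layers modulo $L$ so that layer $0$ is the most active at time $0$. By a diagonal argument, we may assume that $z_j$ and $w_j$ converge in $\mathcal X$ for every $j\in\mathbb Z$. We keep the same notation for the limits. They satisfy

$$0\le w_j\le z_j\le V,\qquad\sum_{j\in\mathbb Z}z_j\le1/\alpha,\qquad z_0(0)=V(0)>0,$$

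together with

$$c(z_j-z_{j-1})\le\beta w_j,\tag{13}$$

$$\dot w_j\le-w_j+[\beta w_j+cz_{j-1}-cV]_+ .\tag{14}$$

Here (14) follows from (12) by taking limits in the integrated equation for $w_j$. Let $J=\{j:w_j\not\equiv0\}$.

**The set $J$ is finite.** Let $B_j=\{t:\beta w_j+cz_{j-1}>cV\}$. Since $z_{j-1}\le V$, inequality (14) gives

$$\dot w_j\le(-1+\beta\mathbf 1_{B_j})\,w_j .$$

If $w_j(t_0)>0$, then for all large $T$,

$$0<w_j(t_0)\le\frac1\alpha\exp\Big(-(t_0+T)+\beta\,\big|B_j\cap[-T,t_0]\big|\Big).$$

So for each $j\in J$, the set $B_j$ has past frequency at least $1/\beta$. Consequently $B_j\cap\{V\ge s\}$ has past frequency at least $\sigma$. On this set, $\beta z_j+cz_{j-1}\ge cs$. Sum over a finite subset $J'\subseteq J$, average over $[-T,0]$, and let $T\to\infty$. This gives

$$|J'|\,cs\,\sigma\le(\beta+c)/\alpha ,$$

so $J$ is finite.

**The set $J$ is empty.** Otherwise let $j=\min J$. By (13), $z_l\le z_{l-1}$ for all $l<j$. Summability forces $z_l\equiv0$ for all such $l$. Since $V\ge w_j$, inequality (14) then gives

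$$\dot w_j\le-w_j+(\beta-c)w_j=-\varepsilon w_j .$$

By Lemma 2.1, $w_j\equiv0$, contrary to $j\in J$.

Now (13) gives $z_l\le z_{l-1}$ for every $l\in\mathbb Z$, so all the $z_l$ vanish by summability. This contradicts $z_0(0)>0$. ∎
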